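# A Structured Diagonal Algorithm for Nonlinear Least-Squares Problems With an R-Linear Rate That Survives Unknown Nonlinear Rescaling of the Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Yahaya *et al.* (IEEE Access, vol. 10, 2022) state that a structured diagonal method for nonlinear least squares converges R-linearly when the objective is strongly convex. We obtain R-linear convergence when the problem is well behaved only after an unknown nonlinear change of each variable, with slopes between $1/K$ and $K$. In the hidden variables we assume a bounded Lipschitz Jacobian, the Polyak–Łojasiewicz inequality, and that each Jacobian column keeps a uniformly acute angle with its other values and has bounded variation in length. In the given variables the objective need not be convex or have a Lipschitz gradient. Given upper bounds on the problem constants, our randomized, monotone, matrix-free algorithm has an expected contraction factor independent of $K$ and of the dimension $n$. The number of residual evaluations and transposed-Jacobian products per iteration is polylogarithmic in both. In contrast, with $K$ polynomial in $n$, every method that sees only the objective and its derivatives needs more than $n$ evaluations in the worst case.

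**INDEX TERMS** Nonlinear least squares, diagonal updating, structured secant condition, hidden convexity, R-linear convergence, evaluation complexity.

## I. INTRODUCTION

We consider the nonlinear least-squares problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2, \tag{1}$$

where $r:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J(x)$. The gradient is $g(x)=J(x)^Tr(x)$. The Jacobian is not stored, and cost is measured by the number of residual evaluations and products $J(x)^Tv$.

Structured diagonal methods use these products to choose one step length per variable. Mohammad and Santos [2] proposed such a method with safeguards, and Yahaya *et al.* [3], [4] developed related updates. The main theorem of Yahaya *et al.* [1] concerns a weak secant update in a weighted Frobenius norm. It asserts that $f(x_k)$ converges R-linearly and $\sum_k\|x_k-x^*\|<\infty$, provided that $N_1I\preceq\nabla^2f\preceq N_2I$ on the initial level set. Its analysis also uses Lipschitz continuity of $r$ and $J$. All these constants depend on the variables in which the problem is written.

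Much is known about removing the effect of a *linear* rescaling of the variables. The scaled Levenberg–Marquardt method is invariant under it [5]. For strongly convex objectives, Kunstner *et al.* [6] match the gradient-descent rate of the best fixed diagonal preconditioner within a factor $\sqrt{2n}$, and Gao *et al.* [7] match it asymptotically. Jambulapati *et al.* [8] compute nearly optimal scalings for linear problems. Li and Yuan [9] track a varying diagonal when it drifts slowly and the coordinate secant ratios are reliable.

A parameter can also be on the wrong *nonlinear* scale, as when a model is well behaved in the logarithm of a rate constant but not in the constant itself. This is an instance of parameter-effects curvature [10]. We model it by

$$r(x)=\Phi(\varphi(x)),\qquad \varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n)),\qquad K^{-1}\le\varphi_i'\le K, \tag{2}$$

where $\Phi$ is well behaved but neither $\Phi$ nor $\varphi$ is available separately.

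Gradient bounds under the Polyak–Łojasiewicz (PL) inequality [11] or hidden convexity [12] depend polynomially on $K$ and need curvature bounds for $f$ itself. Coordinate descent with exact line search is unaffected by $\varphi$, but each sweep takes $n$ line searches. To our knowledge, no earlier matrix-free bound for (2) is polylogarithmic in both $n$ and $K$.

This paper makes the following contributions.

1. We give a randomized diagonal method that calibrates many step lengths simultaneously from structured secant information.
2. We prove R-linear convergence with a factor independent of $n$ and $\varphi$, at a cost per iteration polylogarithmic in $n$ and $K$. The Lipschitz conditions are imposed only on $\Phi$, and strong convexity is replaced by the PL inequality in the hidden variables. In exchange, the Lipschitz conditions are global, and we need a condition on the Jacobian columns unless $\varphi$ is the identity.
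3. We prove that no method using only $f$ and its derivatives has such a bound, and that the column condition cannot simply be deleted.

Section II states the algorithm and Section III analyzes it. Section IV contains the lower bound and an application. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, $J_i$ is the $i$th column of $J$, and $f^*=\inf f$.

## II. DESIGN AND STATEMENT OF THE PROPOSED ALGORITHM

We seek a step $s=-h\circ g(x)$ with $h\ge0$, so that $\operatorname{diag}(h)$ plays the role of $\alpha_kB_k^{-1}$ in [1]. The weak secant condition supplies a single number per step. We need one number per coordinate.

For a trial step $s$ and a uniformly random $\xi\in\{-1,1\}^n$, put

$$x^\xi=x+\tfrac12(\mathbf 1+\xi)\circ s,\qquad y=\xi\circ J(x)^T\big(r(x^\xi)-r(x^{-\xi})\big). \tag{3}$$

The point $x^\xi$ takes the step in a random subset of the coordinates, and $x^{-\xi}$ takes it in the complement. For affine $r$ we have $\mathbb Ey=\operatorname{diag}(J^TJ)s$. Thus (3) is a finite-step version of the diagonal estimator of Bekas *et al.* [13].

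Let $\Delta_i(\xi)$ be the change in $r(x^\xi)$ when $\xi_i$ is switched from $-1$ to $1$ with the other signs fixed. The inequality below is due to Enflo [14].

**Lemma 1:** *We have*

$$\mathbb Ey_i=J_i(x)^T\mathbb E\Delta_i,\qquad \mathbb E\|r(x^\xi)-r(x^{-\xi})\|^2\le\sum_i\mathbb E\|\Delta_i\|^2 .$$

*Proof:* Expand $r(x^\xi)=\sum_{U\subseteq\{1,\dots,n\}}c_U\xi^U$ in the orthonormal functions $\xi^U=\prod_{i\in U}\xi_i$. Then

$$r(x^\xi)-r(x^{-\xi})=2\sum_{|U|\text{ odd}}c_U\xi^U,\qquad \Delta_i=2\sum_{U\ni i}c_U\xi^{U\setminus\{i\}}.$$

Both sides of the claimed identity equal $2J_i(x)^Tc_{\{i\}}$. The inequality reads $4\sum_{|U|\text{ odd}}\|c_U\|^2\le4\sum_U|U|\,\|c_U\|^2$. □

We use bisection on each $h_i$ to bring $-\mathbb Ey_i/g_i$ near a target $\eta$. The difficulty is that a few trial steps may be enormous in the hidden variables, and their noise then corrupts every other measurement. We therefore remove long steps in stages, beginning with the longest.

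The inputs are the constants $K,\lambda,\beta\ge1$ and $l\ge0$ of Section III. Define

$$q=\min\Big\{1,\frac{\beta\log_2(2n)}{\lambda}\Big\},\quad \Lambda=6q\lambda,\quad p=\lceil\log_2(4\beta K^4)\rceil,\quad M=\lceil256\Lambda\beta^2p^2\rceil. \tag{4}$$

Note that $p\ge2$ and $1\le q\lambda\le\beta\log_2(2n)$.

**Algorithm 1** Screening of Trial Step Lengths

**Input:** $x$, $g=g(x)$, a set $\mathcal I\subseteq\{i:g_i\ne0\}$, lengths $(h_i)_{i\in\mathcal I}$, and $\eta>0$. Set $W=\mathcal I$.

For $j=p-1,p-2,\dots,0$, perform the following steps.

**Step 1:** Set $s_i=-h_ig_i$ for $i\in W$, and $s_i=0$ otherwise.

**Step 2:** Average $M$ fresh independent copies of $y$ in (3) to get $\bar y$. Set $z_i=-\bar y_i/g_i$ for $i\in W$.

**Step 3:** Remove from $W$ every $i$ with $z_i>2^j\eta$.

**Output:** The accepted set $W$.

**Algorithm 2** Structured Diagonal Bisection Algorithm

**Input:** $x_0$, $K$, $\lambda$, $\beta$, $l$. Set $k=0$.

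**Step 1:** Compute $r(x_k)$ and $g(x_k)$. If $g(x_k)=0$, stop. Otherwise set $\eta=1/\big(2(\Lambda+l\|r(x_k)\|)\big)$.

**Step 2:** Put each $i$ with $g_i(x_k)\neq0$ into $\mathcal I$ independently with probability $q$. Set $[h_i^-,h_i^+]=[0,K^2\eta]$ for all $i$.

**Step 3:** Repeat the following $p$ times. Call Algorithm 1 at $x_k$ with the midpoints $h_i=(h_i^-+h_i^+)/2$, $i\in\mathcal I$. Set $h_i^-=h_i$ for accepted $i$, and $h_i^+=h_i$ for the other $i\in\mathcal I$.

**Step 4:** Let $x_{k+1}$ be a point of smallest objective value among

$$x_k,\qquad x_k-h^-\circ g(x_k),\qquad x_k-\frac{g(x_k)}{\lambda+l\|r(x_k)\|}.$$

**Step 5:** Set $k:=k+1$ and go to Step 1.

If the algorithm stops, we regard the sequence as constant from then on.

*Remark 1:* We use no result of [1], whose update can fail without the safeguard in its Remark 2. Take a linear residual with $J^TJ=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$, initial gradient $(1,0)^T$, and Armijo parameter at most $1/2$. The unit step is accepted, and the next gradient is $(0,-1/2)^T$. Equations (18) and (22) of [1] give $B_1=\operatorname{diag}(\nu_2,\nu_2-1)$ with $\nu_2<1$, so the next direction is an ascent direction.

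## III. CONVERGENCE ANALYSIS

Let $F=\frac12\|\Phi\|^2$, and let $A(u)$ be the Jacobian of $\Phi$, with columns $A_i(u)$.

**Assumption 1:** *The representation (2) holds on $\mathbb R^n$, with $\Phi$ and all $\varphi_i$ continuously differentiable.*

**Assumption 2:** *For all $u,v$, we have $\|A(u)\|^2\le\lambda$ and $\|A(u)-A(v)\|\le l\|u-v\|$.*

**Assumption 3:** *For all $u,v$ and $i$, we have $1\le A_i(u)^TA_i(v)\le\beta$.*

**Assumption 4:** *There is $N_1\in(0,\lambda]$ such that $\|\nabla F(u)\|^2\ge2N_1(F(u)-f^*)$ whenever $F(u)\le f(x_0)$. We write $\kappa=\lambda/N_1$.*

Assumption 2 is the Lipschitz assumption of [1], imposed globally on $\Phi$ instead of $r$. Assumption 3 compares each column only with itself, so it allows rank deficiency. Assumption 4 follows from strong convexity on a convex level set, but it also allows nonconvex $F$ and nonisolated minimizers. The algorithm does not use $N_1$.

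Fix an iteration with $g\ne0$ and omit the index $k$. Put $u=\varphi(x)$ and $G=\nabla F(u)$. By the chain rule,

$$J_i(x)=\varphi_i'(x_i)A_i(u),\qquad g_i=\varphi_i'(x_i)G_i. \tag{5}$$

For $g_i\ne0$, define the *hidden step length* $a_i(h)$ by

$$\varphi_i(x_i-hg_i)=u_i-a_i(h)G_i.$$

Then

$$a_i(0)=0,\qquad a_i'(h)=\varphi_i'(x_i-hg_i)\,\varphi_i'(x_i)\in[K^{-2},K^2]. \tag{6}$$

Call $\mathcal I$ *regular* if the submatrix of $A(u)$ with columns in $\mathcal I$ has squared norm at most $\Lambda$. Put $\Gamma=\sum_{i\in\mathcal I}G_i^2$. In Lemmas 2–4, Assumptions 1 and 3 hold and $\mathcal I$ is a fixed nonempty regular set.

The first lemma shows that $z_i$ measures the hidden step length, because the unknown factor $\varphi_i'(x_i)$ cancels.

**Lemma 2:** *Condition on $W$ and $h$ in Step 2 of Algorithm 1, and write $a_i=a_i(h_i)$. Then $z_i=\mu_ia_i+e_i$ for $i\in W$, where $1\le\mu_i\le\beta$ and*

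$$\mathbb E\sum_{i\in W}G_i^2e_i^2\le\frac{\Lambda\beta}{M}\sum_{i\in W}G_i^2a_i^2 .$$

*Proof:* For $i\notin W$ we have $\Delta_i=0$. For $i\in W$, switching $\xi_i$ changes only the $i$th hidden variable, by $-a_iG_i$. Hence $\Delta_i=-a_iG_i\bar A_i$, where $\bar A_i$ is the average of $A_i$ over a segment. By (5),

$$-y_i/g_i=-\xi_iA_i(u)^T\big(r(x^\xi)-r(x^{-\xi})\big)/G_i .$$

By Lemma 1, its mean is $\mu_ia_i$ with $\mu_i=A_i(u)^T\mathbb E\bar A_i\in[1,\beta]$. Regularity, Lemma 1 and $\|\bar A_i\|^2\le\beta$ give

$$\mathbb E\sum_{i\in W}G_i^2(y_i/g_i)^2\le\Lambda\,\mathbb E\|r(x^\xi)-r(x^{-\xi})\|^2\le\Lambda\beta\sum_{i\in W}G_i^2a_i^2 .$$

Variances are bounded by second moments, and averaging divides them by $M$. □

Set $\varepsilon^2=16\Lambda\beta/M$. By (4), $\varepsilon^2\le1/(16\beta p^2)$. We next bound the two kinds of screening error: rejecting a short step and accepting a long one.

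**Lemma 3:** *If $0\le h_i\le K^2\eta$ for all $i\in\mathcal I$, then the output $W$ of Algorithm 1 satisfies*

$$\mathbb E\sum_{\substack{i\in\mathcal I\setminus W\\ a_i\le\eta/(2\beta)}}G_i^2\le4p\varepsilon^2\Gamma,\qquad \mathbb E\sum_{\substack{i\in W\\ a_i>2\eta}}G_i^2a_i^2\le4\varepsilon^2\eta^2\Gamma. \tag{7}$$

*Proof:* For a random vector $v$, let

$$\|v\|_*^2=\Gamma^{-1}\,\mathbb E\sum_{i\in\mathcal I}G_i^2v_i^2 .$$

Put $\theta_j=2^j\eta$. Let $a^{(j)}$ and $e^{(j)}$ be the hidden lengths and errors of the indices entering stage $j$, extended by zero. We claim that

$$\|a^{(j)}\|_*\le4\theta_j,\qquad \|e^{(j)}\|_*\le\varepsilon\theta_j. \tag{8}$$

By Lemma 2, the first bound implies the second. The first holds for $j=p-1$, since $a_i\le K^4\eta\le\theta_{p-1}$ by (6). An index that survives stage $j$ satisfies

$$a_i\le\mu_ia_i\le\theta_j+|e_i^{(j)}|. \tag{9}$$

The triangle inequality therefore gives $\|a^{(j-1)}\|_*\le(1+\varepsilon)\theta_j\le4\theta_{j-1}$ for $j\ge1$. This proves (8) by induction.

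If an index with $a_i\le\eta/(2\beta)$ is removed at stage $j$, then $e_i^{(j)}>\theta_j-\eta/2\ge\theta_j/2$. By (8), the expected sum of $G_i^2$ over such indices is at most $4\varepsilon^2\Gamma$. Summing over the $p$ stages proves the first part of (7).

If an index with $a_i>2\eta$ survives stage $0$, then (9) gives $a_i\le2|e_i^{(0)}|$. The second part now follows from (8). □

**Lemma 4:** *Let $a_i=a_i(h_i^-)$ at the end of Step 3 of Algorithm 2. Then*

$$\mathbb E\sum_{i\in\mathcal I}G_i^2\Big(a_i-\frac{a_i^2}{4\eta}\Big)\ge\frac{\eta\Gamma}{16\beta}. \tag{10}$$

*Proof:* Let $\mathcal I_1=\{i\in\mathcal I:a_i<\eta/(4\beta)\}$ and $\mathcal I_2=\{i\in\mathcal I:a_i>2\eta\}$. After $p$ bisections, (6) gives

$$a_i(h_i^+)-a_i(h_i^-)\le2^{-p}K^4\eta\le\eta/(4\beta).$$

For $i\in\mathcal I_1$ we thus have $a_i(h_i^+)<\eta/(2\beta)$. The initial upper endpoint has hidden length at least $\eta$, so the final $h_i^+$ was rejected in some call of Algorithm 1. For $i\in\mathcal I_2$, the final $h_i^-$ is positive and so was accepted in some call. Applying Lemma 3 conditionally to each of the $p$ calls yields

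$$\mathbb E\sum_{i\in\mathcal I_1}G_i^2\le4p^2\varepsilon^2\Gamma,\qquad \mathbb E\sum_{i\in\mathcal I_2}G_i^2a_i^2\le4p\varepsilon^2\eta^2\Gamma .$$

Since $a-a^2/(4\eta)\ge a/2$ on $[0,2\eta]$, every $i\in\mathcal I$ satisfies

$$a_i-\frac{a_i^2}{4\eta}\ge\frac{\eta}{8\beta}-\frac{\eta}{8\beta}\mathbf 1_{\{i\in\mathcal I_1\}}-\frac{a_i^2}{4\eta}\mathbf 1_{\{i\in\mathcal I_2\}}.$$

The left side of (10) is therefore at least

$$\eta\Gamma\Big(\frac1{8\beta}-\frac{p^2\varepsilon^2}{2\beta}-p\varepsilon^2\Big).$$

Each subtracted term in the bracket is at most $1/(32\beta)$. □

The next lemma turns this estimate into a decrease of $f$. It uses the upper model for the residual norm from Nesterov [15].

**Lemma 5:** *Let Assumptions 1 and 2 hold, and suppose $\|A(u)\delta\|^2\le L\|\delta\|^2$. Put*

$$D=-G^T\delta-\tfrac12(L+l\|r\|)\|\delta\|^2,\qquad r=r(x).$$

*Then $\max\{0,F(u)-F(u+\delta)\}\ge D/2$.*

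*Proof:* We have $r\neq0$ because $g\ne0$. Taylor's formula and concavity of the square root give

$$\|\Phi(u+\delta)\|\le\sqrt{\|r\|^2+2G^T\delta+L\|\delta\|^2}+\tfrac l2\|\delta\|^2\le\|r\|-D/\|r\|.$$

If $D>0$, then $F(u)-F(u+\delta)\ge\frac12\|r\|\big(\|r\|-\|\Phi(u+\delta)\|\big)\ge D/2$. If $D\le0$, the claim is immediate. □

Sampling coordinates at a rate governed by $1/\lambda$ is an idea from parallel coordinate descent [16]. Here it also keeps the measurement noise small.

**Lemma 6:** *Under Assumptions 1–3, the random set in Step 2 of Algorithm 2 satisfies*

$$\mathbb E\big[\Gamma\,\mathbf 1_{\{\mathcal I\text{ regular}\}}\big]\ge\tfrac q2\|G\|^2 .$$

*Proof:* If $q=1$, then $\mathcal I$ is regular and $\Gamma=\|G\|^2$. Suppose $q<1$, so that $q\lambda=\beta\log_2(2n)$.

We use the following consequence of the matrix Chernoff inequality [17, Theorem 1.1]. If $X_j$ are independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j\|\le\mu$, then

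$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le d\,(\mathrm e\mu/t)^{t/R}\qquad\text{for }t\ge\mathrm e\mu .$$

Fix $i$ with $g_i\ne0$. Take $X_j=\mathbf 1_{\{j\in\mathcal I\}}A_j(u)A_j(u)^T$ for $j\ne i$, restricted to the range of $A(u)$. With $d\le n$, $R=\beta$, $\mu=q\lambda$ and $t=5q\lambda$, the probability is at most $n(\mathrm e/5)^{5\log_2(2n)}\le1/2$.

This event is independent of whether $i\in\mathcal I$, and adding column $i$ increases the norm of the sum by at most $\beta\le q\lambda$. Hence $\mathbb P(i\in\mathcal I,\ \mathcal I\text{ regular})\ge q/2$. Multiply by $G_i^2$ and sum over $i$. □

We can now prove the main result.

**Theorem 1:** *Let Assumptions 1 and 2 hold, and suppose that either Assumption 3 holds or $\varphi$ is the identity. Then Algorithm 2 has the following properties.*

*(a) The values $f(x_k)$ are nonincreasing. Each iteration uses $O(m+n)$ storage and*

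$$O\big(\beta^3\log(2n)\log^4(2\beta K)\big)$$

*residual evaluations and products with $J(x_k)^T$.*

*(b) With $G_k=\nabla F(\varphi(x_k))$,*

$$\mathbb E[f(x_k)-f(x_{k+1})\mid x_k]\ge\frac{\|G_k\|^2}{768\,\beta\lambda\,(1+l\|r(x_k)\|)}. \tag{11}$$

*(c) If Assumption 4 also holds, then for all $k\ge0$,*

$$\mathbb E[f(x_k)-f^*]\le\nu^k\big(f(x_0)-f^*\big),\qquad \nu=1-\frac1{384\,\beta\kappa\,(1+l\|r(x_0)\|)}. \tag{12}$$

*Almost surely, $x_k$ converges R-linearly to a global minimizer $x^*$, and $\sum_k\|x_k-x^*\|<\infty$.*

*(d) If Assumption 4 holds and $f^*=0$, then for every $\epsilon>0$ the first index $T$ with $f(x_T)\le\epsilon$ satisfies*

$$\mathbb ET\le768\,\beta\kappa\Big(\ln\big(1+f(x_0)/\epsilon\big)+2l\|r(x_0)\|\Big). \tag{13}$$

*Proof:* (a) Step 4 ensures monotonicity. An iteration computes $p^2M$ copies of (3), each using two residuals and one product. Only running sums are stored. The bound follows from (4).

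(b) The claim is trivial if $G_k=0$, so let $G_k\ne0$. Suppose first that Assumption 3 holds, and condition on a regular $\mathcal I$. The second candidate in Step 4 has hidden displacement $\delta_i=-a_iG_i$ on $\mathcal I$ and zero elsewhere. Lemma 5 applies with $L=\Lambda$. Since $\frac12(\Lambda+l\|r\|)=1/(4\eta)$, the quantity $D$ is the sum in (10). The conditional expected decrease is thus at least $\eta\Gamma/(32\beta)$.

For every other $\mathcal I$ the decrease is nonnegative. By Lemma 6, the expected decrease is at least

$$\frac{q\eta\|G\|^2}{64\beta}=\frac{\|G\|^2}{128\beta\,(6\lambda+l\|r\|/q)}.$$

Since $1/q\le\lambda$, this gives (11).

If instead $\varphi$ is the identity, apply Lemma 5 to the third candidate with $L=\lambda$. The decrease is at least $\|G\|^2/\big(4(\lambda+l\|r\|)\big)$, which implies (11) because $\lambda\ge1$.

(c) Combine (11) with Assumption 4 and $\|r(x_k)\|\le\|r(x_0)\|$. Induction gives (12).

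Because $\eta\le1$ and $\lambda\ge1$, every candidate step satisfies

$$\|x_{k+1}-x_k\|\le K^2\|g(x_k)\|\le K^3\|G_k\|.$$

The left side of (11) is at most $f(x_k)-f^*$. Thus (12) and Jensen's inequality give $\mathbb E\|x_{k+1}-x_k\|\le C\nu^{k/2}$ with $C$ independent of $k$. For $\tau\in(\sqrt\nu,1)$, the variable

$$Z=\sum_k\tau^{-k}\|x_{k+1}-x_k\|$$

has finite mean. Almost surely, therefore, $x_k$ has a limit $x^*$ and $\|x_k-x^*\|\le Z\tau^k$. Monotonicity and (12) imply that $f(x^*)=f^*$ almost surely.

(d) The function $\Psi(t)=\ln(1+t/\epsilon)+2l\sqrt{2t}$ is nonnegative, increasing and concave. If $f(x_k)>\epsilon$, then

$$\Psi'(f(x_k))\ge\frac{1+l\|r(x_k)\|}{2f(x_k)}.$$

By concavity, (11) and Assumption 4, the conditional expected decrease of $\Psi(f(x_k))$ is then at least $1/(768\beta\kappa)$. Summing over $k$ gives

$$\mathbb ET=\sum_{k\ge0}\mathbb P(T>k)\le768\,\beta\kappa\,\Psi(f(x_0)).\qquad\square$$

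*Remark 2:* For bounded $\beta$, the coefficient of $\ln(1/\epsilon)$ in (13) has the same order as in the standard bound for gradient descent run on $F$ with $\varphi$ known. We do not claim an improvement over accelerated methods on problems that are already strongly convex and well scaled.

## IV. TEST PROBLEMS AND APPLICATION

This section is analytical. We report no numerical experiments, and the constants in (4) have not been optimized.

### A. TEST PROBLEMS THAT REQUIRE THE LEAST-SQUARES STRUCTURE

Call a method *unstructured* if it chooses points successively, possibly at random, and learns only the value of $f$ and its derivatives of all orders at those points. Its output counts as one of the points. This includes gradient, BFGS and Newton methods.

**Theorem 2:** *There is an absolute constant $C$ such that, for every $n\ge2$, a finite family of infinitely differentiable residuals has the following properties, with $x_0=0$.*

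*(a) Assumptions 1–4 hold with $K\le Cn^8$ and $\beta,\ \kappa,\ l\|r(x_0)\|\le C$. Moreover, $I\preceq\nabla^2F\preceq CI$.*

*(b) For every unstructured method, there is a member of the family on which, with probability at least $1-(n+1)^{-n}$, each of the first $n$ points satisfies*

$$f(x)-f^*>\tfrac18\big(f(x_0)-f^*\big).$$

By Theorem 1 and Markov's inequality, Algorithm 2 reduces the gap by this factor with probability at least $1/2$ using $O(\log^5n)$ residuals and products.

*Proof:* **The hidden problem.** Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int_0^1S=1/2$. Define

$$\omega(t)=\int_{-\infty}^tS(v+3)\,dv,\qquad \Theta(t)=3\omega(t-6),\qquad \bar\omega(u)=\frac1n\sum_i\omega(u_i).$$

Then $\omega\ge0$, and $\omega(t)=t+5/2$ for $t\ge-2$. Also, $\Theta(t)=0$ for $t\le3$, and $\Theta(t)=3t-21/2$ for $t\ge4$. Let

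$$\Phi(u)=(u,\rho(u)),\qquad \rho(u)=\sqrt{2n\big(1+\Theta(\bar\omega(u))\big)},$$

so that $F(u)=\frac12\|u\|^2+n+n\Theta(\bar\omega(u))$. Its minimum is $F(0)=n$. With $w_i=\omega'(u_i)\in[0,1]$,

$$\nabla^2F=I+\Theta'\operatorname{diag}(\omega''(u_i))+\Theta''ww^T/n.$$

This matrix lies between $I$ and $(1+6\max S')I$, so Assumption 4 holds with $N_1=1$.

Since $0\le\partial_i\rho\le3/\sqrt{2n}$, we may take $\beta=\lambda=11/2$. The identity

$$\nabla^2\rho=(\nabla^2F-I-\nabla\rho\nabla\rho^T)/\rho$$

gives $l=O(n^{-1/2})$.

**The changes of variables.** Let $P=(n+1)^6$, and consider the disjoint intervals $T_j=[\frac{2j-1}{2P},\frac{2j}{2P}]$, $1\le j\le P$. For $(j_1,\dots,j_n)\in\{1,\dots,P\}^n$, set

$$\varphi_i(t)=\begin{cases}t-2,&t\le0,\\[2pt] \sqrt{(t+1)^2+25n^2S(2Pt-2j_i+1)}-3,&t\ge0.\end{cases}$$

These functions are smooth, and $1/(6n)\le\varphi_i'\le O(n^2P)$. To the left of $T_{j_i}$ we have $\varphi_i(t)=t-2\le-1$. To its right we have $\varphi_i(t)\ge5n-3$. Finally, $f(0)=3n$, so $l\|r(0)\|=O(1)$. This proves (a).

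**What one evaluation reveals.** Say that $x$ *hits* $i$ if $x_i\in T_{j_i}$. In that case $x_i$ determines $j_i$. Let $H$ be the set of indices hit by $x$, and let $c$ count the coordinates lying to the right of their intervals. We claim that $(x,H,c)$ determines all derivatives of $f$ at $x$, including its value.

If $c=0$, then $\varphi_i$ is known for $i\in H$, and it equals $t-2$ near $x_i$ for $i\notin H$. The claim follows in this case.

If $c\ge1$, then $\bar\omega(\varphi(x))>4$. Near $\varphi(x)$ we therefore have

$$F(u)=\sum_i\psi(u_i)-\tfrac{19}2n,\qquad \psi(t)=\tfrac12t^2+3\omega(t).$$

Since $\psi(t)=\frac12(t+3)^2+3$ for $t\ge-2$, all $x'$ near $x$ satisfy

$$f(x')=\sum_{i\in H}\psi(\varphi_i(x_i'))+\sum_{i\notin H}\psi(x_i'-2)+\tfrac{25}2n^2c-\tfrac{19}2n.$$

This proves the claim.

**Counting.** We argue as in classical coin-weighing bounds [18]. Fix the method's random choices, and draw $(j_1,\dots,j_n)$ uniformly. Record the count $c$ at each of the first $n$ points. For each index, also record the first of these points that hits it, or that none does. There are at most $(n+1)^{2n}$ records.

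A record determines all $n$ points. Indeed, once the first $k$ points are known, the record determines $j_i$ for every index hit so far. It therefore determines $H$ at the $k$th point, the answer there, and the next point.

Consequently, a record in which at least $n/2$ indices are hit is compatible with at most $P^{n/2}$ of the $P^n$ instances. The probability of obtaining such a record is at most

$$(n+1)^{2n}P^{-n/2}=(n+1)^{-n}.$$

Otherwise every point has more than $n/2$ coordinates with $|\varphi_i(x_i)|\ge1$. Then $f(x)-f^*>n/4=\frac18(f(0)-f^*)$. Averaging over the method's random choices yields a fixed instance satisfying (b). □

**Corollary 1:** *Under Assumptions 1, 2 and 4 alone, the lower bound of Theorem 2 also holds for methods that evaluate $r$ and the full Jacobian, with $K=O(n^8)$ and with $\kappa$ and $l\|r(x_0)\|$ bounded.*

*Proof:* Represent the same objectives by the single residual $\sqrt{2f}$. Its value and Jacobian are determined by $f$ and $g$. The hidden residual $\tilde\Phi=\sqrt{2F}$ satisfies $\tilde\Phi\ge\sqrt{2n}$ and $\|\nabla\tilde\Phi\|^2=\|\nabla F\|^2/(2F)=O(1)$. Its Hessian $(\nabla^2F-\nabla\tilde\Phi\nabla\tilde\Phi^T)/\tilde\Phi$ thus has norm $O(n^{-1/2})$. □

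### B. APPLICATION TO MODELS WITH INPUT AND OUTPUT NONLINEARITIES

Consider the static Hammerstein–Wiener model

$$r(x)=\sigma\big(V\varphi(x)\big)-b,$$

where $\varphi$ satisfies Assumption 1 and $V\in\mathbb R^{m\times n}$ has unit columns and arbitrary rank. The map $\sigma$ acts entrywise, with $1\le\sigma_j'\le\bar\sigma$ and $|\sigma_j''|\le l_0$. For example, $\varphi$ may describe uncalibrated actuators and $\sigma$ the sensor responses. Suppose that $r(x)=0$ has a solution.

Here $A(u)=\operatorname{diag}(\sigma'(Vu))V$. Assumptions 2 and 3 therefore hold with

$$\beta=\bar\sigma^2,\qquad \lambda=\bar\sigma^2\|V\|^2,\qquad l=l_0\|V\|^2.$$

To check Assumption 4, let $u^*$ be the zero of $\Phi$ nearest to $u$, and put $v=u-u^*$. Then $v\perp\ker V$, and $\Phi_j(u)=t_j(Vv)_j$ with $t_j\in[1,\bar\sigma]$. If $s_V$ is the smallest nonzero singular value of $V$, then

$$\nabla F(u)^Tv\ge\sum_jt_j(Vv)_j^2\ge\max\Big\{\|Vv\|^2,\frac{\|\Phi(u)\|^2}{\bar\sigma}\Big\}\ge\frac{s_V}{\sqrt{\bar\sigma}}\,\|v\|\,\|\Phi(u)\|.$$

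Thus $N_1=s_V^2/\bar\sigma$ is admissible, and (13) holds with $\kappa=\bar\sigma^3\|V\|^2/s_V^2$. The functions $\varphi_i$ affect the cost of an iteration only through $\log K$. When $V$ has a nontrivial kernel the minimizers are not isolated, so the strong convexity hypothesis of [1] fails even for linear $\varphi$.

## V. CONCLUSION

Under Assumptions 1–4, a structured diagonal method converges R-linearly at a rate unaffected by unknown nonlinear changes of the individual variables. Its evaluation cost per iteration is polylogarithmic in the dimension and in the distortion of those changes. Methods that use only the objective and its derivatives can need more than $n$ evaluations on the same class.

The method is randomized and requires upper bounds for $K$, $\lambda$, $\beta$ and $l$. We have not determined the optimal dependence on $\beta$ and $\kappa$, or the weakest condition that can replace Assumption 3.

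## REFERENCES

[1] M. M. Yahaya, P. Kumam, A. M. Awwal, P. Chaipunya, S. Aji, and S. Salisu, "A new generalized quasi-Newton algorithm based on structured diagonal Hessian approximation for solving nonlinear least-squares problems with application to 3DOF planar robot arm manipulator," *IEEE Access*, vol. 10, pp. 10816–10826, 2022.

[2] H. Mohammad and S. A. Santos, "A structured diagonal Hessian approximation method with evaluation complexity analysis for nonlinear least squares," *Comput. Appl. Math.*, vol. 37, pp. 6619–6653, 2018.

[3] M. M. Yahaya, P. Kumam, A. M. Awwal, and S. Aji, "A structured quasi-Newton algorithm with nonmonotone search strategy for structured NLS problems and its application in robotic motion control," *J. Comput. Appl. Math.*, vol. 395, Art. no. 113582, 2021.

[4] M. M. Yahaya, P. Kumam, P. Chaipunya, A. M. Awwal, and L. Wang, "On diagonally structured scheme for nonlinear least squares and data-fitting problems," *RAIRO Oper. Res.*, vol. 58, pp. 2887–2905, 2024.

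[5] J. J. Moré, "The Levenberg–Marquardt algorithm: Implementation and theory," in *Numerical Analysis*, Lecture Notes in Math., vol. 630. Springer, 1978.

[6] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," arXiv:2306.02527, 2023.

[7] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, "Gradient methods with online scaling," arXiv:2411.01803, 2024.

[8] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265, 2023.

[9] X. Li and Y.-X. Yuan, "Error bounds for diagonal metric updates from secant information," arXiv:2612.36227, 2026.

[10] D. M. Bates and D. G. Watts, "Relative curvature measures of nonlinearity," *J. Roy. Statist. Soc. B*, vol. 42, 1980.

[11] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

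[12] I. Fatkhullin, N. He, and Y. Hu, "Stochastic optimization under hidden convexity," arXiv:2401.00108.

[13] C. Bekas, E. Kokiopoulou, and Y. Saad, "An estimator for the diagonal of a matrix," *Appl. Numer. Math.*, vol. 57, pp. 1214–1229, 2007.

[14] P. Enflo, "On the nonexistence of uniform homeomorphisms between $L_p$-spaces," *Ark. Mat.*, vol. 8, pp. 103–105, 1969.

[15] Yu. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance," *Optim. Methods Softw.*, vol. 22, pp. 469–483, 2007.

[16] J. K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin, "Parallel coordinate descent for $L_1$-regularized loss minimization," in *Proc. ICML*, 2011.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[18] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.
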